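# How many Forward Searches are there?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Forward Search is often run from many starting points, and the runs are seen to merge. We count the runs that remain. The setting is the location-scale model without outliers, with errors from a class of smooth symmetric unimodal laws that includes the normal, logistic and t laws. Suppose that every initial estimator is tried, with initial subsets of size at most $m/2$. Then the expected number of different subsets of size $m$ has exact order $n/m$ for $n^\epsilon\le m\le n^{2/3}$, and exact order $n^2/m^{5/2}$ for $n^{2/3}\le m\le n^{4/5}$. For initial subsets of size $\mathrm o(n^{4/5})$, the step of the last merger, divided by $n^{4/5}$, has a non-degenerate limit law. This law depends on the error distribution only through a scale factor.

**Keywords:** Additive Brownian motion, coalescence, Forward Search, random starts, strong approximation.

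## 1 Introduction

Johansen and Nielsen (2010), henceforth JN, examine the Forward Search of Atkinson, Riani and Cerioli (2010) in the location-scale model. Their Comment 2.3 shows that the selected subset may slide along the data as it grows. Their Theorem 5.2 shows that a step at size $m\approx\psi n$ multiplies the error of the previous estimator by $2u_\psi\mathsf f(u_\psi)/\psi$, where $\mathsf f$ is the error density and $u_\psi$ is the $\psi$-quantile of the absolute error. This factor tends to one as $\psi\to0$. Early in the search, then, the subset is free to slide while the contraction has vanished. We ask how much of the starting point survives this stage: *if every initial estimator is tried, how many different subsets are there at step $m$?*

We find the order of this number, and the limit law of the step at which it reaches one. The question matters for random start searches, where runs that fail to merge are read as evidence of clusters; see Atkinson and Riani (2007).

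The closest theory is that of Johansen and Nielsen (2016). They iterate the one-step expansion in regression, for $m\ge\psi_0n$ with $\psi_0>0$ and a consistent initial estimator. Cerioli, Farcomeni and Riani (2014) prove strong consistency in the multivariate normal model. Such approximations do not decide whether two searches select the same observations, and we know of no earlier count.

The exponents below have an analogue in the number of modes of a smooth kernel density estimate with bandwidth $m/n$; see Mammen, Marron and Fisher (1992) and Mammen (1995). Modes are counted as zeros of a smooth process. The drift of the Forward Search is instead as rough as Brownian motion, and in the limit it has infinitely many zeros. The main work is to show that searches nevertheless merge exactly.

The algorithm is set out in §2 and the results in §3. The mechanism of merging is described in §4, and §5 concludes. The longer proofs are in the Appendix.

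## 2 The algorithm

Let $y_k=\mu+\sigma\varepsilon_k$, $k=1,\dots,n$, where the $\varepsilon_k$ are i.i.d. with density $\mathsf f$ and quantile function $\mathsf Q$.

**Assumption 2.1** *The density is positive and symmetric, and $\mathsf Q$ is four times continuously differentiable. The function $\Lambda=\mathsf Q''/\mathsf Q'$ satisfies $\Lambda'>0$. As $u\downarrow0$, $u^2\Lambda'(u)\to\alpha\in[1,\infty)$ and $u^3\Lambda''(u)=\mathrm O(1)$.*

This holds with $\alpha=1$ for the normal and logistic laws, and with $\alpha=1+1/d$ for the $t_d$ law.

### 2.1 The family of all searches

Given $\hat\mu\in\mathbb R$, let $S_*^{(m_0)}$ consist of the $m_0$ observations closest to $\hat\mu$. For $m\ge m_0$, let $S_*^{(m+1)}$ consist of the $m+1$ observations closest to the mean of $S_*^{(m)}$. No stopping rule is applied, and the null event of ties is ignored. Define

$$N_n(m)=\#\{S_*^{(m)}:\hat\mu\in\mathbb R\},\qquad T_n=\min\{m:N_n(m)=1\}.$$

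For the data $(-13,-8,-5,5,6,7,8)$ of JN and $m_0=3$, the successive counts are $5,3,3,2,1$.

### 2.2 A search as a lattice path

Every subset is a *window* $(a,b)=\{y_{(k)}:a<k<b\}$ of order statistics, where $y_{(0)}=-\infty$ and $y_{(n+1)}=\infty$. Its *time* is $t=b-a=m+1$ and its *centre* is $c=(a+b)/2$. We also regard it as the *site* $z=(i,j)=(-a,b)$, in column $i$ and row $j$. Thus $t=i+j$ and $c=(j-i)/2$. With $\bar y(a,b)$ the mean of the window, define the *drift*

$$D=2\bar y(a,b)-y_{(a)}-y_{(b)}.$$

A site is called positive or negative according to the sign of $D$.

The next window $(a',b')$ has $t$ points, so it cannot contain both $y_{(k-t)}$ and $y_{(k)}$. It lies on the side of the one nearer to $\bar y(a,b)$:

$$b'>k\iff 2\bar y(a,b)>y_{(k-t)}+y_{(k)}.\tag{2.1}$$

Hence searches keep their left-to-right order. Also, $b'>b$ exactly when $D>0$. If $b'=b+1+l$ with $l\ge0$, then (2.1) and the monotonicity of the mean show that $(a+h,b+h)$ is positive for $0\le h\le l$. We insert these intermediate windows, and do likewise for steps to the left.

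Each search then becomes a *path*, by which we mean a sequence of sites with the following moves in $(i,j)$:

$$(0,1)\text{ or }(-1,1)\text{ from a positive site},\qquad(1,0)\text{ or }(1,-1)\text{ from a negative site}.$$

The centre rises from positive sites and falls from negative ones. The *state* of the search at time $t$ is the first site of its path with that time.

A path *turns by $r$* if $c$ has both a rise and a fall of at least $r$ on it. It then has a segment on which the maximum of $c$ exceeds both end values by at least $r$, or the minimum is below both by at least $r$.

## 3 Main results

### 3.1 The number of searches

**Theorem 3.1** *Suppose Assumption 2.1 holds and let $\epsilon>0$. There is a constant $C$, depending only on $\mathsf f$ and $\epsilon$, with the following property. If $n^\epsilon\le m\le n^{4/5}$ and $1\le m_0\le m/2$, then*

$$\nu/C\le\mathsf EN_n(m)\le C\nu,\qquad\text{where }\nu=\min\Big(\frac nm,\frac{n^2}{m^{5/2}}\Big).$$

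*Moreover, $\mathsf P\{N_n(m)<\nu/C\}\le Ce^{-\nu/C}+C/n$.*

**Comment 3.1** In units of the local spacing, $D$ has a random part of order $m^{1/2}$. In the bulk of the sample it also has an inward part of order $m^2|c-n/2|/n^2$. The random part can hold a search back over a range of about $\min(n,n^2/m^{3/2})$ ranks. The count $\nu$ corresponds to one survivor for every $m$ ranks in this range.

### 3.2 The last merger

For a two-sided Brownian motion $W$, and for $x\in\mathbb R$ and $t>0$, let

$$Z(x,t)=\frac2t\int_{x-t/2}^{x+t/2}W(s)\,ds-W(x-t/2)-W(x+t/2),\qquad\mathbb D(x,t)=Z(x,t)-xt^2.$$

A *lower barrier* on $[s,t]$ consists of times $s=t_0<\dots<t_k=t$ and positions $x_0,\dots,x_k$. We require $\mathbb D>0$ on each $\{x_l\}\times[t_{l-1},t_l]$, and also on $[x_{l-1},x_l]\times\{t_{l-1}\}$ whenever $x_l>x_{l-1}$. An *upper barrier* is defined in the same way, with $\mathbb D<0$ and with the second requirement imposed on jumps to the left. Put

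$$X^+(t)=\lim_{K\to\infty}\lim_{s\downarrow0}\ \sup\{x_k:\text{lower barriers on }[s,t]\text{ with all }x_l\le K\},$$

$$X^-(t)=\lim_{K\to\infty}\lim_{s\downarrow0}\ \inf\{x_k:\text{upper barriers on }[s,t]\text{ with all }x_l\ge-K\}.$$

The limits are monotone, and they will describe the rightmost and the leftmost search. Finally, let

$$T=\int_0^\infty1_{\{X^+(t)>X^-(t)\}}\,dt,\qquad M_n=\Big\{\frac{6\,\mathsf f(0)^3}{|\mathsf f''(0)|}\Big\}^{2/5}n^{4/5}.$$

**Theorem 3.2** *Suppose Assumption 2.1 holds and $1\le m_0=\mathrm o(n^{4/5})$. Then*

$$T_n/M_n\xrightarrow{\mathsf D}T.$$

*There is a constant $C$ such that, for $t\ge1$,*

$$\mathsf P(T\le1/t)\le Ce^{-t^{5/2}/C},\qquad e^{-Ct^5}\le\mathsf P(T>t)\le Ce^{-t^5/C}.$$

**Comment 3.2** The law of $T$ involves neither $\mathsf f$ nor $m_0$. For normal errors $M_n=(3n^2/\pi)^{2/5}$, which is about 247 when $n=1000$. A homogeneous sample therefore supports many different searches while $m/M_n$ is small. It is unlikely to support two once $m/M_n$ is large.

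## 4 How searches merge

A site $z^*=(i^*,j^*)$ is the *tip of a funnel of size $r$* if

$$(i^*,j)\text{ is positive for }j^*-r\le j<j^*,\qquad(i,j^*)\text{ is negative for }i^*-r\le i<i^*.$$

Its *quadrant* is $\{i\le i^*,\,j\le j^*\}$. A path is *funnelled with size $r$* if it reaches such a tip after spending the preceding $r$ units of time in the quadrant.

**Lemma 4.1** *(i) Let $z^*$ be a tip of size $r$, with time $t^*$. A search that visits its quadrant at a time in $[t^*-r,t^*)$ has state $z^*$ at time $t^*$.*

*(ii) Searches funnelled with size $r$ at tips in one square of side $r/2$ have merged by the time of the last of these tips.*

**Proof.** (i) The signs on the two edges prevent the path from leaving the quadrant. The only site of the quadrant with time $t^*$ is $z^*$.

(ii) Two of the tips, $(i,j)$ and $(i',j')$, cannot have $i<i'$ and $j>j'$, since $(i,j')$ would have both signs. So all the tips lie in the quadrant of the last one, and (i) applies. ■

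**Lemma 4.2** *Suppose $D(i,j)\ge D(i,j^*)$ throughout a rectangle with rows $j_0\le j\le j^*$. Let a path in the rectangle run from column $i_0$ to a positive site $(i^*,j^*)$ with $i^*>i_0$. Then $(i,j^*)$ is negative for $i_0\le i<i^*$, and the path is funnelled at $(i^*,j^*)$ with size $\min(i^*-i_0,\,j^*-j_0)$.*

**Proof.** Column $i^*$ is positive in the rectangle, so the path never passes it. Each column $i\in[i_0,i^*)$ is passed from a negative site, so $D(i,j^*)<0$. ■

The next result shows that no path avoids the funnels, however it is chosen. Paths and funnels are defined as above for the signs of any function on a square lattice. Let $\mathcal Q=[1/4,3/4]^2$, and let $u,v$ be independent Brownian motions.

**Theorem 4.3** *For every $p>0$ there are constants $A\ge100$ and $C$, and events $E_\delta$ for $\delta=2^{-1},2^{-2},\dots$, determined by $u,v$, with $\mathsf P(E_\delta^c)\le C\delta^p$, such that the following holds on $E_\delta$ with $L=\delta^{-1/A}$.*

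*Take a lattice of mesh at most $\delta^4$, a nowhere vanishing function $F$ on its sites in $\mathcal Q$, and a path in $\mathcal Q$ for the signs of $F$. Suppose that*

*(a) $F(i,j)=U(i)-V(j)+G(i,j)$, where $G$ is $L$-Lipschitz in each variable, and $U-u$ and $V-v$ are within $\delta^4$ of $L$-Lipschitz functions;*

*(b) the path visits a site with $|F|\le\delta$ in every open interval of length $\delta^4$ in its time range;*

*(c) the path lasts at least $1/L$, or turns by $\delta^{1/5}$.*

*Then the path is funnelled with size $\delta$.*

**Comment 4.1** The proof shows that a path near the zero set of $F$ must zigzag, and that a zigzag produces the situation of Lemma 4.2. The first part is a quantitative relative of the theorem of Dalang and Mountford (1996) on non-differentiability of level curves of the Brownian sheet. The geometry of additive fields $U(i)-V(j)$ also underlies corner percolation; see Pete (2008).

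## 5 Some final comments

Theorem 3.1 gives the order of $N_n(m)$ but no asymptotic constant, and it does not cover $m<n^\epsilon$. We have no closed form for the law of $T$. Since that law is the same for all admissible $\mathsf f$, it can be approximated by simulating the two extreme searches in normal samples.

The proofs use that the subsets are windows and keep their order. Both properties are lost in regression and with multivariate data, where the count remains open.

## A Proofs of main theorems

The constant $C$ may change from line to line, and $\asymp$ denotes equality up to constant factors.

### A.1 Proof of Theorem 4.3

Write $\delta=2^{-\ell}$ and $H(i,j)=u(i)-v(j)$, and use the maximum norm. We choose in turn a large integer $K$, then $\theta=1/(600K)$, then a small $\eta$, then a large $A$. We may assume that $\delta$ is small, taking $E_\delta$ empty otherwise. Positions are rounded to the lattice without comment.

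Call a point $o$ *flat at scale $k$* if there are $z_0,\dots,z_{18}\in\mathcal Q$ with $r=|z_{18}-z_0|\in[2^{-k},2^{1-k})$ such that, for all $l$,

$$|z_l-o|\le4r,\qquad|z_l-z_0-\tfrac l{18}(z_{18}-z_0)|\le\eta r,\qquad|H(z_l)-H(z_0)|\le\eta r^{1/2}.$$

Let $E_\delta$ be the event that the following hold, with (E1) and (E3) required of both $v$ and $u$ on $[1/4,3/4]$.

* **(E1)** $|v(s)-v(s')|\le|s-s'|^{1/3}$ whenever $|s-s'|\le\delta$.
* **(E2)** No point is flat at more than $\theta\ell$ of the scales $k\le\ell$.
* **(E3)** No interval $J$ of length $x\in[\delta^{1/4},2\delta^{1/5}]$ contains $K$ points, at mutual distances at least $x^{3/2}$, where $v\ge\max_Jv-x^{0.9}$.

**The probability of $E_\delta$.** By the usual modulus of continuity estimate, (E1) fails with probability smaller than any power of $\delta$.

For (E2), round $o$ to the grid $\delta\mathbb Z^2$, which leaves $\mathrm O(\delta^{-2})$ choices, and fix one. Let

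$$O_k=(\eta2^{-k})^{-1/2}\sup\{H(z)-H(z'):|z-o|\le11\cdot2^{-k},\ |z'-o|\le11\cdot2^{-k},\ |z-z'|\le4\eta2^{-k}\}.$$

Then $\mathsf EO_k\le C\{\log(1/\eta)\}^{1/2}$. Normalized increments at scales $k$ and $k'$ have covariance at most $8\cdot2^{-|k-k'|/2}$. So $\sum_{k\le\ell}O_k$ is the supremum of a centred Gaussian process with variances at most $C\ell$.

By the Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1), this supremum exceeds its mean by $x$ with probability at most $\exp\{-x^2/(2C\ell)\}$. Hence, for small $\eta$, at most $\theta\ell/2$ scales have $O_k>\eta^{-1/6}$, except with probability $\exp(-\theta^2\eta^{-1/3}\ell/C)$.

At a flat scale with $O_k\le\eta^{-1/6}$, round $z_0$ and $z_{18}$ to $\eta2^{-k}\mathbb Z^2$. This gives one of $\mathrm O(\eta^{-4})$ exact arithmetic progressions, along which the 18 increments of $H$ have size at most $5\eta^{1/3}2^{-k/2}$. One coordinate has step at least $2^{-k}/36$. If (E2) fails, it is the same coordinate, say $j$, at $\theta\ell/4$ or more scales.

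At least 15 of the steps in $j$ lie at distances between $2^{-k}/72$ and $11\cdot2^{-k}$ from the row of $o$. Given $u$, the probability that some progression has such small increments on these steps is at most $C\eta^{-4}\eta^{15/3}=C\eta$. These events are conditionally independent within each residue class of $k$ modulo 10. So $\theta\ell/4$ of them occur with probability at most $2^\ell(C\eta)^{\theta\ell/40}$. For small $\eta$ both exceptional probabilities are $\mathrm O(\delta^{p+2})$, and we sum over $o$.

For (E3), fix the dyadic range of $x$. Let $e$ be the largest value of $x^{0.9}$ and $\rho$ the smallest value of $x^{3/2}$ in that range. Suppose (E1) holds and $K$ such points exist. Let $s_1$ be the first point of $\delta^3\mathbb Z$ after the first of them, so that $v(s_1)\le\max_Jv\le v(s_1)+2e$. Let $s_{k+1}$ be the first time after $s_k+\rho/2$ at which $v\ge v(s_1)-e$.

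For $k<K$ the interval $[s_k,s_k+\rho/2]$ lies in $J$, so $v\le v(s_k)+3e$ on it. For fixed $s_1$, the strong Markov property bounds the probability of this by $(Ce\rho^{-1/2})^{K-1}\le(C\delta^{0.03})^{K-1}$. There are $\mathrm O(\ell\delta^{-3})$ choices of the range and of $s_1$, so a large $K$ suffices.

**The deterministic part.** We now work on $E_\delta$. By (a),

$$|F(z)-F(z')-H(z)+H(z')|\le4L|z-z'|+4\delta^4.$$

Call a site *null* if $|F|\le\delta$. By (E1), neighbouring values of $F$, and of $V$, differ by at most $\delta$. So a rectangle containing both signs contains a null site. If the $z_l$ are null sites and $\delta\le r\le\delta^\theta$, the third condition for flatness follows from the second and the display, provided $A\ge4/\theta$.

*Step 1. If a segment of the path lasts $\Delta\ge\delta^{1/2}$ and has diameter at most $L^2\Delta$, then each of $i$ and $j$ has a fall of more than $\Delta\delta^{10\theta}$ on it.*

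Suppose $j$ has no such fall. Let $I_0$ be the time range of the segment without its last $\delta^4$. For $t\in I_0$, let $z(t)$ be the first null site with time greater than $t$, and let $\bar j(t)$ be the maximum of $j$ on the segment up to $z(t)$. By (b), $z(t)$ is within $2\Delta\delta^{10\theta}$ of $\xi(t)=(t-\bar j(t),\bar j(t))$.

The function $\phi(t)=t+\bar j(t)$ has mean slope at least 1 on every interval, and at most $3L^2$ on $I_0$. Cut $I_k$ into 18 equal parts, and let $I_{k+1}$ be one with least mean slope. The slopes do not increase with $k$. Call $k$ *steady* if the slope drops by less than the fraction $\eta/10$.

For large $A$, at most $10\eta^{-1}\log(3L^2)\le\theta\ell/2$ indices are not steady. More than $3\theta\ell/2$ indices satisfy $\delta^{9\theta}\le18^{-k}\le\delta^{2\theta}$, so more than $\theta\ell$ of these are steady.

For such $k$ let $\phi_k$ be the increment of $\phi$ over $I_k$, so that $\Delta\delta^{9\theta}/2\le\phi_k\le\delta^\theta/2$. At the 19 division points, $\phi$ and hence $\xi$ are within $\eta\phi_k/10$ of their linear interpolations. The set $\xi(I_k)$ has diameter at most $\phi_k$, and its ends are at least $\phi_k/3$ apart. The corresponding null sites therefore make $\xi(t_*)$ flat, where $t_*\in\bigcap I_k$. The scales are distinct because $\phi_{k+1}\le\phi_k/18$. This contradicts (E2).

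If one coordinate stays in an interval of length $\rho$, its falls are at most $\rho$ and the diameter is at most $\Delta+\rho$. So Step 1 implies, for $\rho\ge\delta^{1/2}$:

$$\text{a segment on which }i\text{ or }j\text{ has range at most }\rho\text{ has diameter at most }2\rho\delta^{-10\theta}.\tag{A.1}$$

*Step 2. Turns take time.* Suppose the maximum of $c$ on a segment is attained at $o$ and exceeds both end values by at least $r_0\in[\delta^{1/2},\delta^{1/5}]$. For $r\le r_0$, the *rising leg* runs to $o$ from the last earlier site with $c\le c(o)-r$. The *falling leg* runs from $o$ to the first later such site. We claim that for some $r\in[r_0\delta^{2\theta},r_0]$ the two legs together last at least $\eta r/10$. The same holds for a minimum.

Suppose the legs for a given $r$ last less. Each level $c(o)-lr/18$ is met by a positive site on the rising leg and by a negative site on the falling leg. So there is a null site within $\eta r/10$ of the point with that centre and with the time of $o$. This makes $o$ flat at a scale corresponding to $r$. By (E2) it cannot happen for all $r=r_04^{-k}$ with $0\le k\le\theta\ell$, which proves the claim.

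Since $c=j-t/2$, the case $r_0=\delta^{1/2}$ gives:

$$\text{moving at least }\delta^{3/8}\text{ away from a row and returning to it takes time at least }\delta.\tag{A.2}$$

*Step 3. The path zigzags.* If the path lasts at least $1/L$, Step 1 shows that $i$ and $j$ both fall by $\delta^{1/5}$. As $c=j-t/2=t/2-i$, the path turns by $\delta^{1/5}$ under either alternative in (c).

Step 2 now gives a leg with $\delta^{1/5+2\theta}\le r\le\delta^{1/5}$ that lasts at least $\eta r/20$. Interchanging $i$ and $j$ and changing the sign of $F$ if necessary, we may take it to be rising. Then $j$ is least at its start and greatest at its end.

Let the largest fall of $j$ on the leg be from $j_+$ to $j_-$, and put $x=j_+-j_-$. Step 1 gives $x\ge\delta^{1/4}$. Also $x\le2\delta^{1/5}$, since $c$ falls at least as much as $j$. By maximality of the fall, the leg contains a segment that stays in the rows $[j_-,j_+]$ and visits $j_-,j_+,j_-,j_+$ in this order. We restrict attention to this segment.

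*Step 4. A zigzag contains a funnel.* If a row $j^*$ maximizes $V(j)-Lj$ over $[j_0,j^*]$, then (a) gives $F(i,j)\ge F(i,j^*)$ on that strip. So Lemma 4.2 applies there.

Let $j_1$ maximize $V(j)-Lj$ over the rows in $[j_-,j_+)$. Suppose first that $j_1\ge j_-+x/2$. Around its second visit to $j_-$, the path enters the strip $[j_-,j_1]$ at row $j_1$, and it next leaves the strip from a positive site in that row. By (A.2) the column has increased by at least $\delta$. Lemma 4.2 completes the proof in this case.

Suppose next that $j_1<j_-+x/2$. Let $\bar V$ be the maximum of $V$ on $[j_-,j_+]$, so that $V(j_1)\ge\bar V-2Lx$. Call a row *high* if $V\ge\bar V-6Lx$ there. At a high row, $v$ is within $8Lx\le x^{0.9}$ of its maximum on $[j_-,j_+]$.

Put $\rho_k=x^{1+k/(5K)}$ and consider the intervals $[j_+-\rho_k,\,j_+-\rho_{k+1}]$ for $1\le k\le2K$. If each contained a high row, the rows from alternate intervals would violate (E3). So there are $R$ and $\rho$ with

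$$\delta^{3/8}\le\rho\le2R\delta^{24\theta},\qquad R\le x/2,\qquad\text{no high row in }[j_+-R,\,j_+-\rho].$$

Put $j_0=j_+-R$, and let $j_2$ maximize $V(j)+Lj$ over $[j_-,j_0]$. Comparison with $j_1$ gives $V(j_2)\ge\bar V-3Lx$. Let $(i_2,j_2)$ be the last site in row $j_2$ before the first visit to $j_+$. It is positive.

The path returns to row $j_2$, and by (A.2) it does so in a column beyond $i_2$. Before that it must pass column $i_2$. Let it first do so from the negative site $z_3=(i_2,j_3)$, where $j_3>j_2$. Between $(i_2,j_2)$ and $z_3$ we have $i\le i_2$.

From $F(i_2,j_3)<0<F(i_2,j_2)$ we get $V(j_3)+Lj_3>V(j_2)+Lj_2$. Thus $j_3>j_0$ and $V(j_3)\ge\bar V-4Lx$. Let $j^*$ maximize $V(j)-Lj$ over $[j_0,j_3)$. Comparison with the row just below $j_3$ shows that $j^*$ is high, and hence $j^*>j_+-\rho$.

Consider the last visit to row $j_+-2\rho$ before $z_3$. Let $z^*=(i^*,j^*)$ be the first later site from which the path moves above row $j^*$. It is positive and precedes $z_3$. Between $z^*$ and $z_3$ the rows have range at most $2\rho$, so (A.1) gives

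$$i^*\ge i_2-4\rho\delta^{-10\theta}\ge i_2-8R\delta^{14\theta}.$$

Trace the path backwards from $z^*$ within the strip $[j_0,j^*]$. There are two possibilities.

* It entered the strip from above. It has then moved at least $\rho$ away from row $j^*$ and returned. By (A.2) it entered at a column at most $i^*-\delta$.
* It came from row $j_0$. This part of the path has $i\le i_2$ and diameter at least $R/2$. By (A.1) it visits a column below $i_2-R\delta^{10\theta}/5\le i^*-\delta$.

In both cases Lemma 4.2 shows that the path is funnelled at $z^*$ with size $\delta$. ■

### A.2 Gaussian approximation

Take $\mu=0$, $\sigma=1$ and $n$ large, and put $\kappa=\epsilon/100$. Let $\bar n=(n+1)/2$, $d(x)=\min(x,n+1-x)$, $q(x)=\mathsf Q\{x/(n+1)\}$ and $\gamma=q''/q'$. Assumption 2.1 gives

$$\gamma(\bar n)=0,\qquad\gamma'(x)\asymp d(x)^{-2},\qquad|\gamma(x)|\asymp\frac{|x-\bar n|}{n\,d(x)},\qquad|\gamma''(x)|\le Cd(x)^{-3}.\tag{A.3}$$

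Write $y_{(k)}=\mathsf Q(\Gamma_k/\Gamma_{n+1})$, where the $\Gamma_k$ are partial sums of standard exponentials. By Komlós, Major and Tusnády (1976), there is a Brownian motion $W$ with

$$\mathsf P\{\max_{k\le n+1}|\Gamma_k-k-W(k)|>C\log n+x\}\le Ce^{-x/C}.$$

Let $\Omega_n$ be the event that this maximum is at most $\log^2n$ and that $|W(x)-W(x')|\le\max(1,|x-x'|^{1/2})\log n$ on $[0,n+1]$. Then $\mathsf P(\Omega_n^c)=\mathrm O(n^{-2})$.

Put $B(x)=W(x)-xW(n+1)/(n+1)$. On $\Omega_n$ we have $|B(k)|\le2d(k)^{1/2}\log n$. For $d(k)\ge\log^3n$, Taylor's formula gives the quantile approximation (compare Csörgő and Révész, 1978)

$$y_{(k)}=q\{k+B(k)+\mathrm O(\log^2n)\}=q(k)+q'(k)\{B(k)+\mathrm O(\log^2n)\}.\tag{A.4}$$

**Lemma A.1** *The following hold on $\Omega_n$ for $n^{\epsilon/4}\le t\le n^{5/6}$.*

*(i) If $d(c)\ge t^{1.1}/10$, then*

$$D/q'(c)=Z(c,t)-t^2\gamma(c)/6+\mathrm O[n^{-\kappa}\{t^{1/2}+t^2|\gamma(c)|\}].$$

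*(ii) If in addition $|D|/q'(c)\ge s\in[t^{1/3},t]$, a step from this state moves the centre by at least $s/5$ in the direction of the sign of $D$.*

*(iii) Every search started before time $0.9t$ has $d(c)\ge t^{1.1}/2$ at time $t$.*

**Proof.** (i) The term $q(k)$ in (A.4) contributes $-\int_a^b\omega q''$ to $D$, where $\omega$ interpolates $(k-a)(b-k)/(t-1)$ linearly between integers. This weight is symmetric about $c$ and has mass $t(t+1)/6$. So the contribution is

$$-q'(c)\{t(t+1)\gamma(c)/6+\mathrm O(t^4/d^3)\},\qquad d=d(c).$$

The remainder $t^4/d^3$ is $\mathrm O(t^{1/2}n^{-1/12})$ if $d\ge n/4$, and $\mathrm O(t^{1.8}|\gamma(c)|)$ otherwise.

In the random term, $q'(k)/q'(c)=1+\mathrm O(t/d)$. Replacing $q'(k)$ by $q'(c)$ therefore changes $D/q'(c)$ by $\mathrm O(td^{-1/2}\log n)$. Replacing the average of $B$ by an integral costs $\mathrm O(\log n)$. The linear part of $B$ cancels.

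(ii) By (A.4), $y_{(k+l)}-y_{(k)}\le2q'(c)l$ when $|k-c|\le2t$ and $t^{1/4}\le l\le t$. Now apply (2.1).

(iii) By symmetry consider the left tail, where $q'$ decreases. Suppose $t^{0.6}\le a\le t^{1.1}$. Integration over $[a,a+\min(a,t)/2]$ gives $-\int\omega q''\ge q'(a)t^{0.6}/C$. The random terms in (A.4) are $\mathrm O\{q'(a)t^{0.55}\log n\}$. So $a'\ge a+t^{0.6}/C$ by (2.1).

Suppose $a<t^{0.6}$. Then $y_{(a+1)}\le q(2t^{0.6})$ and $y_{(b+1)}\le q(2t)$, and two thirds of the window exceed $q(t/5)$. Hence

$$2\bar y-y_{(a+1)}-y_{(b+1)}\ge\tfrac13\{q(t/5)-q(2t^{0.6})\}-\{q(2t)-q(t/5)\}.$$

Since $\alpha\ge1$, we have $xq'(x)\ge tq'(t)(x/t)^{\mathrm o(1)}$ uniformly for $x\le t$. So the first difference divided by $tq'(t)$ tends to infinity, while the second is $\mathrm O\{tq'(t)\}$. Thus $a'\ge a+1$.

All sites with $a\le t^{1.1}$ are therefore positive, and a search crosses this region in $\mathrm O(t^{0.6})$ steps. Afterwards $a$ can decrease only from sites outside the region. Applying this over the times $[0.9t,t]$ proves (iii). ■

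Now let $n^\epsilon\le M=\mathrm O(n^{4/5})$ and $d(c_0)\ge M^{1.1}/4$. Measure ranks from $c_0$ in units of $M$, so that $\mathcal Q$ becomes a set of windows around $c_0$. Put

$$\beta=M^{3/2}\gamma(c_0)/6,\qquad w(x)=M^{-1/2}\{W(c_0+Mx)-W(c_0)\},\qquad F=D/\{q'(c_0)M^{1/2}\}.$$

Treating $d(c_0)\ge n/4$ and $d(c_0)<n/4$ separately, (A.3) gives

$$M^{5/2}\gamma'(x)\le C(1+|\beta|)\qquad\text{for }|x-c_0|\le M.\tag{A.5}$$

**Lemma A.2** *Suppose $\delta^4\ge n^{-\kappa}$ and $L\ge C(1+|\beta|+\max_{[-1,1]}|w|)$. On $\Omega_n$, conditions (a) and (b) of Theorem 4.3 hold for $F$ and for every segment of a search in $\mathcal Q$, with $u(i)=-w(-i)$ and $v(j)=w(j)$.*

**Proof.** Let $Y_n(x)=M^{-1/2}\{y_{(c_0+Mx)}/q'(c_0)-Mx\}$. Then $F=-Y_n(-i)-Y_n(j)+G$, where $G$ is twice the mean of $Y_n$ over the window. By (A.4) and (A.5), $Y_n-w$ is within $n^{-\kappa}$ of a $C(1+|\beta|)$-Lipschitz function on $[-1,1]$. The updating formula for a mean gives the difference quotient of $G$ in $j$ as

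$$2\{Y_n(j)-G/2\}/(i+j),\tag{A.6}$$

and similarly in $i$. This is at most four times the oscillation of $Y_n$, which proves (a).

Consecutive values of $F$ on a path differ by $\mathrm O(M^{-1/2}\log^2n)$. If (b) failed, $F$ would keep one sign, with $|F|>\delta$, for about $\delta^4M$ steps. By Lemma A.1(ii) the centre would move by at least $\delta^4M^{4/3}/C$ ranks, and so leave $\mathcal Q$. ■

The field $Z$ is stationary in $x$ and has Brownian scaling. Its value at $(x,t)$ depends only on the increments of $W$ in $[x-t/2,x+t/2]$, and $Z(0,1)$ is $\mathsf N(0,1/3)$.

Let $\pi(\beta)=e^{-3\beta^2/2}$ and $\mathcal C=[0,\tau]\times[1-\tau,1]$. The oscillation of $Z$ on $\mathcal C$ exceeds $x$ with probability at most $C\exp\{-x^2/(C\tau)\}$. Apply this with $x=\tau^{1/4}(1+\beta)$. For any $\chi>0$ we can then fix $\tau\le1/40$ so small that, for all $\beta\ge0$,

$$\begin{aligned}\mathsf P\{\max_{\mathcal C}Z>\beta-\tau^{1/2}(1+\beta)\}&\le C\pi(\beta)^{1-\chi},\\ \mathsf P\{\min_{\mathcal C}Z>\beta+\tau^{1/2}(1+\beta)\}&\ge\pi(\beta)^{1+\chi}/C.\end{aligned}\tag{A.7}$$

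**Lemma A.3** *Let $\beta\ge0$, and let $J$ be an interval of length $KM$. There is an event, determined by the increments of $W$ in $J$ and of probability at least $1-C\exp\{-K\pi(\beta)^{1+\chi}/C\}$, on which $J$ contains a staircase. By this we mean a non-increasing step function from $(0,M]$ to $J$ with $Z(x,t)>\beta t^{1/2}$ on the closure of each step.*

**Proof.** Let $\varrho=(1-\tau)^{1/2}$. Cut $J$, from the left, into pieces of lengths $KM(1-\varrho)\varrho^k$, $k\ge0$. In piece $k$ we seek a step for the times $[M\varrho^{2k+2},M\varrho^{2k}]$. There is room for $\lfloor K(1-\varrho)\varrho^{-k}\rfloor$ independent trials. By (A.7) and scaling, each succeeds with probability at least $\pi(\beta)^{1+\chi}/C$. Sum the failure probabilities over $k$. ■

### A.3 Proof of Theorem 3.1

Put $M=m+1$.

**Lower bound.** Let $J$ lie in the middle half of the ranks, with $M^{3/2}|\gamma|/6\le1$ on $J$. Suppose it contains a staircase with $\beta=2$. On $\Omega_n$, Lemma A.1(i) shows that all sites with $t\ge M^{1/3}$ within two ranks of the staircase are positive. After that time no path crosses it to the left.

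Successive windows of a search share the observation nearest to the old mean. So the centre moves by at most $t$ in a step, and by at most $M^{2/3}$ before time $M^{1/3}$. A search that starts at least $M$ to the right of $J$ therefore stays to the right of the staircase up to time $M$.

Take two intervals of length $KM$, at distance $M$ on either side of a starting window. For a large fixed $K$, with probability at least $1/2$ the left one contains a staircase and the right one contains its mirror image. The search is then confined between them.

If $\nu$ is large, (A.3) leaves room for at least $\nu/C$ disjoint arrangements of this kind. They succeed independently, and on $\Omega_n$ the successes give different subsets at step $m$. The binomial tail bound proves the probability statement. Together with $N_n(m)\ge1$, this also gives the lower bound for the mean.

**Upper bound.** Let $s=4/\kappa$, and take $A$ from Theorem 4.3 with $p=2s+1$. Put $\chi=1/(2+16As)$, take $\tau$ small enough for (A.7), and let $\beta_*$ be a large constant.

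Let $c_l=l\tau M$. For $d(c_l)\ge M^{1.1}/4$, define *cell* $l$ by $c_l\le c<c_{l+1}$ and $(1-\tau)M\le t\le M$. By Lemma A.1(iii), on $\Omega_n$ all searches stay in these cells during this time range, away from the outermost ones. Let $\beta_l$, $w_l$ and $\mathcal Q_l$ refer to $c_0=c_l$, and write $\pi_l=\pi(\beta_l)$. By Lemma A.1(i) and (A.5), on cell $l$,

$$D/\{q'(c)M^{1/2}\}=M^{-1/2}Z-\beta_l+\mathrm O\{\tau(1+|\beta_l|)\}.$$

Call the cell a *positive wall* if $M^{-1/2}Z-\beta_l\ge\tau^{1/2}(1+|\beta_l|)$ throughout it, and define a *negative wall* symmetrically. For small $\tau$, all sites of a wall have its sign. Call the cell *fast* if $|\beta_l|\ge\beta_*$ and it is a wall with the sign of $-\beta_l$. Otherwise call it *slow*. By (A.7),

$$\mathsf P(l\text{ is slow})\le C\pi_l^{1-\chi},\qquad\mathsf P(l\text{ is a wall of a given sign})\ge\pi_l^{1+\chi}/C.\tag{A.8}$$

A wall with the sign of $-\beta_l$ has probability at least $1/C$.

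Define $R_l$ as 4 plus two counts. The first is the number of slow cells met going left from $l-2$ before the first positive wall. The second is the number met going right from $l+2$ before the first negative wall.

Cells in one residue class modulo $\lceil2/\tau\rceil$ are independent. Since $\beta_l$ increases with $l$, every cell to the left of $l$ satisfies $\mathsf P(\text{positive wall})\ge C^{-1}\pi_l^{2\chi}\,\mathsf P(\text{slow})$. The symmetric statement holds to the right. The contribution of each class to each count is thus dominated by a geometric variable. So for every fixed $r$,

$$\mathsf ER_l^r\le C\pi_l^{-2\chi r}.\tag{A.9}$$

*Claim. On $\Omega_n$, every search has, for some slow $l$, a segment in $\mathcal Q_l$ that ends by time $M$ and, in units of $M$, either turns by $\tau$ or lasts at least $\tau/(4R_l^2)-1/M$.*

Suppose the search turns by $\tau M$ during the time range. At the turning point two consecutive sites have opposite signs. Adjacent fast cells have the same sign, so one of the two sites lies in a slow cell. The two legs form the required segment.

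Otherwise we may assume, by symmetry, that $c$ never rises by $\tau M$. A fast cell with fast neighbours is crossed at most once. By Lemma A.1(ii) it contains at most $C(\tau M)^{1/2}/\beta_*$ states of the search. By (A.3) there are at most $CM^{1/2}/(\tau\beta_*)$ fast cells. We fix $\beta_*$ so that the product is at most $\tau M/2$.

All other states lie in or next to slow cells. List these slow cells as $l_1<l_2<\cdots$. Since $\sum k^{-2}<2$, for some $k$ at least $\tau M/(4k^2)$ states lie in or next to cell $l_k$. Between the first and the last of these states the path stays in $\mathcal Q_{l_k}$. The cells $l_1+2,\dots,l_k-2$ are crossed to the left, so none is a positive wall. Hence $k\le R_{l_k}$, which proves the claim.

Let $\delta_l$ be the largest dyadic $\delta$ such that $E_\delta$ holds for $w_l$ and

$$\delta^{-1/A}\ge8R_l^2/\tau+C(1+|\beta_l|+\max_{[-1,1]}|w_l|).$$

The reciprocal of the smallest dyadic $\delta$ for which $E_\delta$ fails has a finite moment of order $2s$. With (A.9) this gives

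$$\mathsf E\delta_l^{-2s}\le C\{(1+|\beta_l|)^{2As}+\pi_l^{-8As\chi}\}.$$

Consider the searches that the claim assigns to cell $l$. If $\delta_l^4\ge n^{-\kappa}$, Lemma A.2 and Theorem 4.3 show that all of them are funnelled in $\mathcal Q_l$ with size $\delta_l$. By Lemma 4.1(ii) they give at most $C\delta_l^{-2}$ subsets at step $m$. If $\delta_l^4<n^{-\kappa}$, they give at most $n\le\delta_l^{-s}$ subsets. The Cauchy–Schwarz inequality and (A.8) yield

$$\mathsf EN_n(m)\le n\mathsf P(\Omega_n^c)+C\sum_l\mathsf E(\delta_l^{-s}1_{\{l\text{ slow}\}})\le C+C\sum_l\pi_l^{1/4}.$$

There are at most $Cn/M$ cells, and (A.3) gives $\beta_{l+1}-\beta_l\ge M^{5/2}/(Cn^2)$. So the last sum is at most $C\nu$. ■

### A.4 Proof of Theorem 3.2

Take $\epsilon=1/2$, and measure $t$ and $c-\bar n$ in units of $M_n$. Construct the samples on one probability space so that the rescaled Brownian motion $w$ is the same for every $n$. Define $Z$, $\mathbb D$, $X^\pm$ and $T$ from $w$.

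Almost surely $\Omega_n$ holds for all large $n$. We have $\Lambda'(1/2)=|\mathsf f''(0)|/\mathsf f(0)^3$. So by (A.4) and the choice of $M_n$, the function $Y_n$ converges locally uniformly, up to additive constants, to $w(x)+x^3$. The rescaled drift therefore converges to $\mathbb D$, locally uniformly in $t>0$.

Let $X_n^+(t)$ and $X_n^-(t)$ be the centres of the rightmost and the leftmost search. Since searches keep their order, $T_n$ is the step at which these two merge.

*Step 1. Barriers.* Near a compact set on which $\mathbb D>0$, all sites are eventually positive. By Lemma A.1(ii), searches there move right at a rescaled speed that tends to infinity. Fix a lower barrier and take $n$ large. Then a search that is at or beyond $x_{l-1}$ at time $t_{l-1}$ is at or beyond $x_l$ at time $t_l$. Upper barriers act symmetrically. For the same reason, a search spends a vanishing amount of time in any compact rectangle on which $\mathbb D\ne0$.

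*Step 2. For $0<t_1<t_2$,*

$$\mathsf E\int_{t_1}^{t_2}|\arctan X_n^\pm(t)-\arctan X^\pm(t)|\,dt\to0.\tag{A.10}$$

We treat $X^+$, by squeezing the search between the solutions for two ordered fields. The device is familiar from the non-fattening of fronts; see Barles, Soner and Souganidis (1993).

For fixed $K$, use a staircase in $[K,K+1]$ as in the lower bound of §A.3. It shows that $\liminf_n\mathsf P\{X_n^+(s)\ge K\}\to1$ as $s\downarrow0$. Step 1 and the definition of $X^+$ then give, for each $t$,

$$\mathsf E\max\{0,\ \arctan X^+(t)-\arctan X_n^+(t)\}\to0.\tag{A.11}$$

For the other direction take a small $h>0$, put $\lambda=1-h^2$, and let

$$\tilde{\mathbb D}(x,t)=Z(x,t)-\lambda(x-h)t^2.$$

Then $\tilde{\mathbb D}>\mathbb D$ for $x\ge-1/(2h)$. Let $\tilde X^+$ be defined from $\tilde{\mathbb D}$. By stationarity and scaling,

$$\tilde X^+(t)\overset{\mathsf D}=h+\lambda^{-2/5}X^+(\lambda^{2/5}t).\tag{A.12}$$

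Choose $\chi<1/2$ with $\lambda^2(1+\chi)^3(1+2\chi)<1$, and a corresponding $\tau$. For small $s$ define

$$\tfrac32\beta_0^2=\tfrac52(1+2\chi)\log(1/s),\qquad x_0=\beta_0s^{-3/2}+1.$$

We use three events.

(I) *$X_n^+(s)\le x_0$.* Use the cells of §A.3 with $M=sM_n$. By (A.8), the probability that some cell with $\beta_l\ge\beta_0$ is slow is at most $Cs^{-5/2}\pi(\beta_0)^{1-\chi}$. This tends to zero with $s$. If all these cells are fast, the bound on crossing times in §A.3 shows that every search has passed through them by time $s$.

(II) *The interval $[x_0,(1+\chi)x_0]$ contains a staircase on $(0,s]$ along which $\tilde{\mathbb D}>0$.* Apply Lemma A.3 with $M=s$, $\beta=\lambda(1+\chi)x_0s^{3/2}$ and $K=\chi x_0/s\ge\chi s^{-5/2}$. By the choice of $\chi$, $K\pi(\beta)^{1+\chi}\to\infty$ as $s\downarrow0$.

(III) *There is a non-increasing step function from $(0,t_2]$ to $[-1/(2h),1]$ along which $\mathbb D>0$.* Use a staircase in $[0,1]$ up to a small time, followed by the constant $-1/(2h)$. The probability of (III) tends to one as $h\downarrow0$.

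Suppose all three occur. Put $\bar{\mathbb D}=(\mathbb D+\tilde{\mathbb D})/2$, and take a fine partition of $[s,t]$, where $t\in[t_1,t_2]$. Start at $x_0$. At the left end of each partition interval, move in the direction of the sign of $\bar{\mathbb D}$ to its first zero, and stay there for that interval.

By (III) the positions remain above $-1/(2h)$. They are also bounded above, independently of the partition, because $\bar{\mathbb D}(x,\cdot)<0$ on $[s,t]$ for some $x>x_0$. By uniform continuity, $\mathbb D<0<\tilde{\mathbb D}$ on the constant pieces once the partition is fine enough. On jumps to the right $\tilde{\mathbb D}>0$, and on jumps to the left $\mathbb D<0$.

We have thus built an upper barrier for $\mathbb D$ that is also a lower barrier for $\tilde{\mathbb D}$. By (I) and Step 1, its end point is at least $X_n^+(t)$ for large $n$. It can be appended to the staircase in (II), so its end point is at most $\tilde X^+(t)$.

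Let $n\to\infty$, then $s\downarrow0$, then $h\downarrow0$. Using (A.12) and a change of variable in $t$,

$$\limsup_n\mathsf E\int_{t_1}^{t_2}\arctan X_n^+(t)\,dt\le\mathsf E\int_{t_1}^{t_2}\arctan X^+(t)\,dt.$$

With (A.11) this proves (A.10). Event (I), its mirror image and constant barriers also show that $X_n^\pm(t)$ is tight for each $t$.

We shall show that $T_n/M_n\to T$ in probability. It suffices to argue along a subsequence on which, almost surely, $X_n^\pm(t)\to X^\pm(t)\in\mathbb R$ for almost every $t$. By Step 1, $\mathbb D\{X^\pm(t),t\}=0$ for almost every $t$. Call a time with these properties *regular*.

*Step 3. Once equal, the limits stay equal.* Let $X_h^-$ be defined from the field $\mathbb D+ht^2$. It increases with $h$, and $X_h^-(t)$ is distributed as $X^-(t)+h$. So almost surely $X_h^-(t)\downarrow X^-(t)$ as $h\downarrow0$, for almost every $t$.

Suppose $X^+(t)=X^-(t)=x$ at a regular time, and let $t'>t$ be regular. Choose $e>0$ such that $\mathbb D(\cdot,t)>-ht^2$ on $[x-e,x+e]$. Consider an upper barrier for $\mathbb D+ht^2$ on $[s,t']$ with positions at least $-K$. It is also an upper barrier for $\mathbb D$, and at time $t$ it lies outside $[x-e,x+e]$. If $s$ is small, the definition of $X^-$ excludes positions below $x-e$.

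The barrier is therefore to the right of $X_n^+(t)$ for large $n$. By Step 1 its end point is at least $X^+(t')$. Thus $X^+(t')\le X_h^-(t')$, and so $X^+=X^-$ almost everywhere after $t$.

It follows that $X^+>X^-$ almost everywhere on $(0,T)$, and $X^+=X^-$ almost everywhere on $(T,\infty)$. In particular, $\liminf T_n/M_n\ge T$.

*Step 4. Equal limits imply equal subsets.* Suppose $T<t_1$ with $t_1$ rational, and that $T_n/M_n>t_1$ along a further subsequence. Take a rational $\tau\le1/40$ with $(1-\tau)t_1>T$. By constant barriers, the rightmost search stays in a bounded set during $[(1-\tau)t_1,t_1]$. So it meets boundedly many cells of width $\tau t_1$, which we now measure from $\bar n$. Either it turns by one cell width, or it stays near one cell for a time bounded away from zero.

For the finitely many squares involved, the events $E_\delta$ do not depend on $n$. By the Borel–Cantelli lemma they hold for all small $\delta$. Lemma A.2 and Theorem 4.3 show that the search is funnelled within this time range, with a size $r>0$ that does not depend on $n$. Pass to a subsequence on which the tips converge, say to $z^*$ with time $t^*$.

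For almost every $t\in(t^*-r,t^*)$, the common limit of the two searches is a zero of $\mathbb D$ in the closed quadrant of $z^*$. Along each edge of the quadrant, $\mathbb D$ is a piece of the Brownian path plus a Lipschitz function. So it vanishes on no interval there. Hence there is an open set of times in $(t^*-r,t^*)$ at which $\mathbb D\ne0$ on both edges.

At almost every such time the common limit is interior to the quadrant. Both searches are then in the funnel for large $n$, and they merge by Lemma 4.1(i). This contradiction gives $\limsup T_n/M_n\le T$.

*Step 5. The tails.* The bound for $\mathsf P(T\le1/t)$ follows from Theorem 3.1 with $m\sim2M_n/t$ and $t$ large, since then $\nu\asymp t^{5/2}$.

For the upper bound on the right tail, let $e$ be a small absolute constant. Except with probability $Ce^{-t^5/C}$, we have

$$|w(x)-w(x')|\le e\,t^2\max(t,|x|)\qquad\text{whenever }|x-x'|\le2t.$$

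Then $\mathbb D$ has the sign of $-x$ for $|x|\ge t/100$ and times in $[t/2,2t]$. By tightness and Step 1, all searches satisfy $|j-i|\le t/50$ during $[0.6t,2t]$, apart from an event of vanishing probability.

Consider the square $0.45t\le i,j\le0.55t$. With $x^3$ in place of $Y_n$, the quotient (A.6) is at most $0.41t^2$ there, while $3j^2\ge0.6t^2$. For small $e$ and large $n$, the actual quotient is therefore below $t^2/2$. Moreover, the maximizer $j^*$ of $Y_n(j)-t^2j/2$ on $[0.45t,0.52t]$ is at least $0.51t$. So Lemma 4.2 applies to the part of the square up to row $j^*$.

At time $0.95t$ every search has $i,j\in[0.465t,0.485t]$. It first moves above row $j^*$ from a column in $[0.49t,0.54t]$. By Lemma 4.2, that site is the first positive site of row $j^*$ beyond column $0.485t$, and it is a state of the search. It is the same site for all searches, so $T\le1.06t$. This proves the upper bound.

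For the lower bound, shift $w$ by the function that equals $-2x^3$ on $[-4t,4t]$ and is constant on either side. Its squared Cameron–Martin norm is $Ct^5$. The shifted field is $Z(x,t')+xt'^2$ for $|x|\le3t$ and $t'\le t$.

With probability tending to one as $t\to\infty$, this field is positive along a staircase in $[2t,3t]$ on $(0,1]$, and along the constant $t$ on $[1,t]$. Then $X^+\ge t$ on $(0,t]$. Symmetrically $X^-\le-t$ there, so $T\ge t$ with shifted probability at least $1/2$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mathsf P(T\ge t)\ge\frac14\exp(-Ct^5)$ for large $t$. Increasing $C$ gives the stated bound for all $t\ge1$. ■
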